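\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\FT}{\mathrm{FT}}

\title{The price of ignorance in control on the fly:\\ arbitrary costs and nonlinear dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control over a fixed time interval $[0,T]$ when the drift and the effectiveness of the control are unknown functions of the entire past trajectory. The dimension is arbitrary, and the cost is any nonnegative function of the trajectory plus a quadratic charge for fuel. We compare our performance with that of an opponent who knows the dynamics. Suppose that the unknown drift is bounded by $M$ and, for simplicity, that the effect of the control is known. We show that the least multiplicative regret that can be guaranteed for every cost is $(2+o(1))M^2T$ as $M^2T\to\infty$. We show also that the fuel tax regret never exceeds $e^{M^2T}$, and that exponential growth is unavoidable, even with only two possible drifts. For a Gaussian prior of variance $\sigma^2$, the worst-case fuel tax is exactly $1+\sigma^2T$. None of the bounds involves an additive term, the dimension, or any regularity of the cost or the dynamics.
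\end{abstract}

\section{Motivation and introduction}

A controller whose model has suddenly become wrong may have only one short run in which to cope. How much worse must it do than a controller that has been told the truth?

Fefferman, Guill\'en Pegueroles, Rowley, and Weber~\cite{FGRW} answered this question for a particle on a line with an unknown constant drift and a quadratic cost. They found numerically that ignorance raises the cost by at most about 17\%. They also introduced a more demanding comparison, the \emph{fuel tax regret}: by what factor must we raise the informed opponent's price of fuel so that one strategy of ours does at least as well as the opponent, whatever the drift? For their problem, a factor of about $1.3$ suffices.

Later work on this ``agnostic'' control treats an unknown constant drift with noisy sensors~\cite{GGFR}, an unknown coefficient in a scalar linear equation~\cite{CEFRW,CEFR1,CEFR2}, and an unknown scalar control gain~\cite{Carruth}. These papers allow the parameter to be unbounded, with the exception of~\cite{CEFR1}. All of them rely on linear dynamics, quadratic costs, and finitely many unknowns. A damaged airplane, the motivating example of~\cite{FGRW}, offers none of these.

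General nonlinear models have been studied in robust control. There one has gain margins for optimal feedback~\cite{Glad}, and bounds on the cost under a perturbed model in terms of a nominal risk-sensitive cost plus a relative entropy~\cite{DJP}. Such bounds do not compare us with the informed opponent, whose cost may be far smaller than either term. Competitive ratios are available for known linear systems with adversarial disturbances~\cite{GH}. The fuel tax itself is a form of resource augmentation, in the sense of~\cite{ST,KP}.

This article determines what survives when linearity, quadratic state costs, and finite parametrization are all dropped. We retain one structural feature of the toy problem: the noise, the unknown drift, and the control enter through the same channels. Let $K=M^2T$, where $M$ bounds the unknown drift, and suppose for the moment that the effect of the control is known. For the least favorable cost, the three notions of regret in~\cite{FGRW} behave very differently:
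\begin{center}
\begin{tabular}{ll}
additive regret: & unbounded;\\
multiplicative regret: & $(2+o(1))K$ as $K\to\infty$;\\
fuel tax regret: & between $\max\{1+K,\,(e^{K/2}-1)/K\}$ and $e^K$.
\end{tabular}
\end{center}
In particular, the multiplicative and fuel tax regrets are finite for every cost, and they tend to $1$ as $K\to0$, uniformly over all costs and dimensions. In the Bayesian problem with a Gaussian prior, the drift need not be bounded, and a strategy that learns achieves a tax that is linear in $T$, with the exact constant. To our knowledge, these are the first bounds of their kind for general costs and nonlinear stochastic dynamics.

\section{The problem}
\label{sec:problem}

The position $q(t)\in\R^d$ starts at zero and satisfies
\begin{equation}\label{eq:dyn}
 dq=(b+Gu)\,dt+dW,\qquad 0\le t\le T,
\end{equation}
where $W$ is Brownian motion and $u$ is our control. The vector $b$ and the matrix $G$ may depend on $t$ and on the history of $q$ up to time $t$. We call $S=(b,G)$ a \emph{system}. For a known $\gamma\in(0,1]$, we always assume that
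\begin{equation}\label{eq:G}
 |Gx|\le|x|,\qquad x\cdot Gx\ge\gamma|x|^2\qquad(x\in\R^d).
\end{equation}
Thus the control may be weakened and deflected, but not reversed. If $\gamma=1$, then $G=I$. The cost is
\begin{equation}\label{eq:cost}
 V(q)+\lambda\int_0^T|u|^2\,dt,
\end{equation}
where $V$ is a known Borel function of the whole path, with values in $[0,\infty)$, and $\lambda>0$ is the price of fuel. We assume nothing else about $V$.

Known nonlinear dynamics are included in this formulation. Suppose a state $x\in\R^n$ obeys
\[
 dx=f(t,x)\,dt+B(t,x)\big[(b+Gu)\,dt+dW\big],
\]
with known initial state, known Lipschitz $f$ and $B$, and $B$ of full column rank. Write $dq$ for the bracket. Then the histories of $x$ and $q$ determine each other, so any cost, drift, or gain depending on $x$ is of the form above. The number of controls may be smaller than $n$.

We interpret~\eqref{eq:dyn} by Girsanov's theorem. Let $P$ be Wiener measure, $\E$ its expectation, and $\F_t$ the completed filtration of the coordinate process $q$. A \emph{functional} is a progressively measurable process that is almost surely square integrable on $[0,T]$. For a vector functional $\alpha$, set
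\[
 \cE_t(\alpha)=\exp\Big(\int_0^t\alpha\cdot dq-\frac12\int_0^t|\alpha|^2\,ds\Big).
\]
If $\E\,\cE_T(\alpha)=1$, we say that $P^\alpha$ \emph{exists}, and define it by $dP^\alpha=\cE_T(\alpha)\,dP$. Under $P^\alpha$ we have $dq=\alpha\,dt+dW$, and we write $\E^\alpha$ for expectation. All these measures are equivalent. By martingale representation, every probability measure equivalent to $P$ is of this form. We will use F\"ollmer's formula for relative entropy~\cite{Follmer,Lehec},
\begin{equation}\label{eq:entropy}
 D(P^{\alpha'}\,\|\,P^\alpha)=\frac12\,\E^{\alpha'}\!\int_0^T|\alpha'-\alpha|^2\,dt,
\end{equation}
in which both sides may be infinite.

In a system, $b$ and $G$ are functionals, and we require that $P^b$ exist. This is automatic if $\int_0^T|b|^2dt$ is bounded, or if $b$ grows at most linearly in $q$. A \emph{strategy} is a functional $u$. Its expected cost is
\[
 J_\lambda(u;S)=\E^{b+Gu}\Big[V+\lambda\int_0^T|u|^2\,dt\Big],
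\]
taken to be $+\infty$ if $P^{b+Gu}$ does not exist. Strategies may also use independent coin flips, which we then include in $\F_0$. Our lower bounds allow this, and the strategies we construct do not need it.

\section{Notions of optimality and main results}

\subsection{Known system}

An opponent who knows $S$ and pays $\lambda$ for fuel achieves
\[
 J^*_\lambda(S)=\inf_uJ_\lambda(u;S).
\]
Our own price of fuel will always be $1$.

\subsection{Bayesian control}

Suppose that $G=I$ and $b=\Phi\theta$, where $\Phi$ is a known $d\times k$ matrix functional and $\theta\in\R^k$ is unknown, with prior $\pi$. We identify $\theta$ with the corresponding system, and set
\[
 \Gamma_t=\int_0^t\Phi^\top\Phi\,ds.
\]

\begin{theorem}\label{thm:bayes}
Suppose that $\pi$ has density $e^{-|\theta|^2/2-U(\theta)}$ with $U$ convex, and that $\Gamma_T\preceq\kappa I$ almost surely. Then for every $V$ there is a strategy $u$ such that
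\begin{equation}\label{eq:bayes}
 \int J_1(u;\theta)\,d\pi(\theta)\le\int J^*_\lambda(\theta)\,d\pi(\theta)
\end{equation}
with $\lambda=1+\kappa$.

The constant is exact. For a constant drift $a\sim N(0,\sigma^2)$ in dimension one, we have $\kappa=\sigma^2T$, and for every $\lambda<1+\sigma^2T$ there is a bounded $V$ for which no strategy satisfies~\eqref{eq:bayes}.
\end{theorem}

The number of unknown parameters plays no role. For instance, if $b$ is a Gaussian random field built from any finite number of features, with covariance at most $\sigma^2I$ at each point, then we may take $\kappa=\sigma^2T$.

\subsection{Agnostic control}

Now suppose we know only that $S$ lies in a class $\cS$. Following~\cite{FGRW}, we consider three measures of performance. In each, a single strategy must work for the whole class.

\paragraph{Additive regret.} $\AR(V,\cS)$ is the infimum of all $C\ge0$ for which some $u$ satisfies $J_1(u;S)\le J_1^*(S)+C$ for all $S\in\cS$.

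\paragraph{Multiplicative regret.} $\MR(V,\cS)$ is the infimum of all $C\ge1$ for which some $u$ satisfies $J_1(u;S)\le CJ_1^*(S)$ for all $S\in\cS$.

\paragraph{Fuel tax regret.} $\FT(V,\cS)$ is the infimum of all $\lambda\ge1$ for which some $u$ satisfies $J_1(u;S)\le J_\lambda^*(S)$ for all $S\in\cS$.

\medskip
Since $J_\lambda^*\le\lambda J_1^*$ for $\lambda\ge1$, we have $\MR\le\FT$. Let $\cS_M$ be the class of all systems satisfying~\eqref{eq:G} and $|b|\le M$, where $M>0$.

\begin{theorem}\label{thm:MR}
\begin{enumerate}
\item[(a)] Fix $V$ and $K,L\ge0$, and let $\cS$ be the class of all systems with $\int_0^T|b|^2dt\le K+L^2V$ almost surely. Then
\[
 \MR(V,\cS)\le\gamma^{-2}(5K+7)\max\{1,2L^2\}.
\]
\item[(b)] As $K=M^2T\to\infty$,
\[
 \sup_{d,V}\MR(V,\cS_M)=\gamma^{-2}\Big(2K+O\big(\sqrt{K\log K}\big)\Big),
\]
with an absolute implied constant. The upper bound holds also for the larger class $\int_0^T|b|^2dt\le K$.
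\end{enumerate}
\end{theorem}

Part (a) allows unbounded drifts. For example, let $V=\int_0^T|q|^2dt$ and let $b$ be any drift with $|b|\le L|q|$. Then the multiplicative regret is at most $7\gamma^{-2}\max\{1,2L^2\}$, for every $d$ and $T$.

For the next statement, write $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

\begin{theorem}\label{thm:FT}
Let $K=M^2T$, and let $\lambda_*\ge\gamma^{-2}$ solve $\kl(\gamma^2,1/\lambda_*)=K$. Then
\[
 \FT(V,\cS_M)\le\lambda_*\qquad\text{for every $d$ and $V$.}
\]
If $\gamma=1$, then $\lambda_*=e^K$. In general, $\lambda_*\le\gamma^{-2}e^{1+K/\gamma^2}$.

Conversely, for the class consisting of just the two constant drifts $\pm M$, with $d=1$ and $G=1$,
\[
 \sup_V\FT\ge\max\Big\{1+K,\ \frac{e^{K/2}-1}{K}\Big\}.
\]
\end{theorem}

Finally, we record two things that cannot be done for general costs.

\begin{proposition}\label{prop:no}
Let $d=1$ and $\gamma=1$.
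\begin{enumerate}
\item[(a)] For every $M,T>0$, we have $\sup_V\AR(V,\cS_M)=\infty$.
\item[(b)] For $V=\max\{q(T),0\}^4$ and the class of all constant drifts $a\in\R$, we have $\MR=\FT=\infty$.
\end{enumerate}
\end{proposition}

Thus some restriction on the size of the drift is necessary in Theorems~\ref{thm:MR} and~\ref{thm:FT}, even for convex costs.

\section{Optimal control for a known system}

We first recall the logarithmic transformation; see~\cite{Fleming,BD,Kappen}. Fix $b$ and $\lambda$, and put
\begin{equation}\label{eq:value}
 Y_t=-2\lambda\log\E^b\big[e^{-V/2\lambda}\,\big|\,\F_t\big].
\end{equation}
This process is continuous and nonnegative, and $Y_T=V$. The probability measure proportional to $e^{-V/2\lambda}dP^b$ equals $P^{b+z/\lambda}$ for some functional $z$. Comparing densities gives
\begin{equation}\label{eq:dvalue}
 dY=-2z\cdot(dq-b\,dt)+\lambda^{-1}|z|^2\,dt.
\end{equation}

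\begin{lemma}\label{lem:known}
For any system $(b,G)$ and any strategy of finite cost,
\begin{equation}\label{eq:gibbs}
 \E^{b+Gu}\Big[V+\lambda\int_t^T|Gu|^2\,ds\,\Big|\,\F_t\Big]\ge Y_t.
\end{equation}
Hence $J_\lambda^*(b,G)\ge Y_0$. If $G=I$, then equality holds and $u=z/\lambda$ is optimal.
\end{lemma}

\begin{proof}
Changing measure, we have
\[
 e^{-Y_t/2\lambda}=\E^{b+Gu}\Big[\exp\Big(-\frac V{2\lambda}-\int_t^TGu\cdot dW-\frac12\int_t^T|Gu|^2ds\Big)\,\Big|\,\F_t\Big].
\]
Jensen's inequality gives~\eqref{eq:gibbs}, and $|Gu|\le|u|$ gives the bound on $J^*_\lambda$. If $G=I$ and $u=z/\lambda$, then by~\eqref{eq:entropy} the cost is $\E^{b+u}V+2\lambda D(P^{b+u}\|P^b)=Y_0$.
\end{proof}

The next lemma will spare us any integrability assumption on $V$.

\begin{lemma}\label{lem:limit}
Fix a system $S$. Suppose that $\int_0^T|u_n-u|^2dt\to0$ in probability, that $0\le V_n\to V$ almost surely, and that each $P^{b+Gu_n}$ exists, with
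\[
 \E^{b+Gu_n}\Big[V_n+\int_0^T|u_n|^2\,dt\Big]\le C.
\]
Then $J_1(u;S)\le C$.
\end{lemma}

\begin{proof}
We may assume $C<\infty$. The densities $\cE_T(b+Gu_n)/\cE_T(b)$ converge in probability to $\cE_T(b+Gu)/\cE_T(b)$. By~\eqref{eq:entropy}, their entropies relative to $P^b$ are at most $C/2$, so they are uniformly integrable under $P^b$. Therefore $P^{b+Gu}$ exists. Now apply Fatou's lemma along an almost surely convergent subsequence.
\end{proof}

\section{A Bayesian strategy}
\label{sec:bayes}

We now construct the strategy of Theorem~\ref{thm:bayes}. We first decide what law the trajectory should have, and then use the posterior to produce exactly that law.

As in~\cite{FGRW}, the posterior has a simple sufficient statistic. For a strategy $u$, let
\[
 \xi_t=\int_0^t\Phi^\top(dq-u\,ds).
\]
Then
\begin{equation}\label{eq:likelihood}
 \cE_t(\Phi\theta+u)=\cE_t(u)\exp\big(\theta\cdot\xi_t-\tfrac12\theta\cdot\Gamma_t\theta\big).
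\end{equation}
So the posterior given $\F_t$ is $\pi_{t,\xi_t}$, where
\[
 d\pi_{t,\xi}(\theta)=\exp\big(\theta\cdot\xi-\tfrac12\theta\cdot\Gamma_t\theta-\Lambda_t(\xi)\big)\,d\pi(\theta)
\]
and $\Lambda_t(\xi)$ is the normalizing constant. This measure has mean $\bar\theta_t(\xi)=\nabla\Lambda_t(\xi)$ and covariance $\nabla^2\Lambda_t(\xi)$. The Brascamp--Lieb inequality~\cite{BL} says that if $A$ is positive definite, then a probability density of the form $e^{-\theta\cdot A\theta/2}$ times a log-concave function has covariance at most $A^{-1}$. Thus
\begin{equation}\label{eq:BL}
 0\preceq\nabla^2\Lambda_t\preceq(I+\Gamma_t)^{-1}.
\end{equation}
It\^o's formula gives $de^{\Lambda_t(\xi_t)}=e^{\Lambda_t(\xi_t)}\,\Phi\bar\theta_t(\xi_t)\cdot(dq-u\,dt)$. Integrating~\eqref{eq:likelihood} over $\theta$, we therefore obtain
\begin{equation}\label{eq:innov}
 \int\cE_T(\Phi\theta+u)\,d\pi(\theta)=\cE_T\big(u+\Phi\bar\theta(\xi)\big).
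\end{equation}

Let $\bar P=\int P^{\Phi\theta}d\pi(\theta)$ be the law of the uncontrolled trajectory. With $\lambda=1+\kappa$, our target is the law $Q$ given by
\begin{equation}\label{eq:target}
 dQ=Z^{-1}e^{-V/2\lambda}\,d\bar P,\qquad Z=\int e^{-V/2\lambda}\,d\bar P.
\end{equation}
Write $Q=P^\alpha$. Our strategy is
\begin{equation}\label{eq:ubayes}
 u=\alpha-\Phi\bar\theta_t(\xi_t).
\end{equation}
Since $\xi$ involves past controls, we must check that this defines $u$. Put $x_t=\int_0^t\Phi^\top dq$ and $\eta_t=\int_0^t\Phi^\top u\,ds$, so that $\xi=x-\eta$. Then~\eqref{eq:ubayes} amounts to the ordinary differential equation
\[
 \dot\eta=\Phi^\top\big(\alpha-\Phi\bar\theta_t(x_t-\eta)\big),\qquad\eta_0=0.
\]
By~\eqref{eq:BL}, $\bar\theta_t$ is $1$-Lipschitz. Also $\int_0^T\|\Phi\|^2dt\le\operatorname{tr}\Gamma_T\le k\kappa$. Picard iteration along each path therefore gives a unique continuous adapted solution, and $u$ is a functional.

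\section{Performance of the Bayesian strategy}

\subsection{The fuel used}

By~\eqref{eq:innov} and~\eqref{eq:ubayes}, the average of $\cE_T(\Phi\theta+u)$ over $\theta$ is $\cE_T(\alpha)$, which has mean one. Hence $P^{\Phi\theta+u}$ exists for $\pi$-almost every $\theta$. Let $R$ be the joint law of $(\theta,q)$ under our strategy, and let $R_0$ be the joint law with no control. Under $R$, the path has law $Q$, and $\theta$ has conditional law $\pi_{T,\xi_T}$. Under $R_0$, these are $\bar P$ and $\pi_{T,x_T}$.

We compute $D(R\|R_0)$ by the chain rule in two ways, conditioning first on $\theta$ and then on $q$. This gives
\begin{equation}\label{eq:chain}
 \frac12\,\E^\alpha\!\int_0^T|u|^2\,dt=D(Q\|\bar P)+\E^\alpha D(\pi_{T,\xi_T}\|\pi_{T,x_T}).
\end{equation}
By Taylor's theorem and~\eqref{eq:BL},
\[
 D(\pi_{T,\xi_T}\|\pi_{T,x_T})=\Lambda_T(x_T)-\Lambda_T(\xi_T)-\nabla\Lambda_T(\xi_T)\cdot\eta_T
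 \le\tfrac12\,\eta_T\cdot(I+\Gamma_T)^{-1}\eta_T.
\]
Along a fixed path, consider the linear map $u\mapsto(I+\Gamma_T)^{-1/2}\int_0^T\Phi^\top u\,dt$ from $L^2(0,T)$ to $\R^k$. Its product with its adjoint is $\Gamma_T(I+\Gamma_T)^{-1}$. Consequently,
\begin{equation}\label{eq:absorb}
 D(\pi_{T,\xi_T}\|\pi_{T,x_T})\le\frac{\kappa}{2(1+\kappa)}\int_0^T|u|^2\,dt.
\end{equation}

To absorb this term into the left side of~\eqref{eq:chain}, we need that side to be finite. Let $v=\alpha-\Phi\bar\theta_t(x_t)$. By~\eqref{eq:entropy}, and by~\eqref{eq:innov} with $u=0$,
\[
 \frac12\,\E^\alpha\!\int_0^T|v|^2dt=D(Q\|\bar P)\le-\log Z<\infty.
\]
Moreover, $|u-v|\le\|\Phi\|\,|\eta_t|$ and $|\eta_t|^2\le\kappa\int_0^t|u|^2ds$. Gronwall's inequality gives $\int_0^T|u|^2dt\le2e^{2k\kappa^2}\int_0^T|v|^2dt$, which proves finiteness.

Now~\eqref{eq:chain} and~\eqref{eq:absorb} yield $\E^\alpha\int_0^T|u|^2dt\le2\lambda D(Q\|\bar P)$. Our expected cost is therefore at most
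\[
 \E^\alpha V+2\lambda D(Q\|\bar P)=-2\lambda\log Z=-2\lambda\log\int e^{-J^*_\lambda(\theta)/2\lambda}\,d\pi(\theta)\le\int J_\lambda^*(\theta)\,d\pi(\theta),
\]
by Lemma~\ref{lem:known} and Jensen's inequality. This proves~\eqref{eq:bayes}.

The bound on the fuel is a causal version of Talagrand's transport inequality for $\bar P$. The use of drifts to prove such inequalities is familiar from~\cite{Lehec}, and the use of posterior covariance bounds along the way from~\cite{MS}.

\subsection{No smaller tax suffices}

Our lower bound for the fuel tax is a Poincar\'e constant. We obtain it by linearization, as one derives Poincar\'e's inequality from Talagrand's~\cite{OV}. We also insert into the cost a decision that must be made almost immediately, when only the opponent can make it well.

\begin{lemma}\label{lem:poincare}
Let $d=1$ and $G=1$, and let the drift be a constant $a$, whose prior $\pi$ is Gaussian or compactly supported. Suppose that for a given $\lambda$ and every bounded $V$, some strategy satisfies~\eqref{eq:bayes}. Let $\xi_t=at+W_t$. Then
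\begin{equation}\label{eq:poincare}
 \Var f(\xi_T)\le\lambda T\,E\big[f'(\xi_T)^2\big]
\end{equation}
whenever $f\in C^2$ and $f,f',f''$ are bounded. Here $E$ and $\Var$ refer to the joint law of $a$ and $W$. In particular, $\lambda\ge1+T\Var(a)$.
\end{lemma}

\begin{proof}
We may assume that $Ef(\xi_T)=0$. Fix $t_0\in(0,T)$, and set
\[
 F(q)=\sin\big(q(t_0)/\sqrt{t_0}\big)\,f(q(T)).
\]
Take $V=\epsilon F$ with $\epsilon>0$ small. (Adding a constant makes $V$ nonnegative and affects both sides of~\eqref{eq:bayes} equally.) By Lemma~\ref{lem:known}, uniformly in $a$,
\begin{equation}\label{eq:oppexp}
 J_\lambda^*(a)=\epsilon\,\E^aF-\frac{\epsilon^2}{4\lambda}\Var^aF+O(\epsilon^3).
\end{equation}

Let $u$ be any strategy of finite average cost. We have $q=\xi+\int u\,dt$, and the joint law of $(a,\xi)$ does not depend on $u$. Write $X=\xi_{t_0}/\sqrt{t_0}$. Taylor's theorem gives
\[
 F(q)\ge F(\xi)+\frac{\cos X}{\sqrt{t_0}}\,f(\xi_T)\int_0^{t_0}u\,dt+\sin X\,f'(\xi_T)\int_0^Tu\,dt-C\int_0^Tu^2\,dt,
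\]
where $C$ depends only on $f$, $t_0$, and $T$. In the expectation of the second term on the right, we may replace $f(\xi_T)$ by $\bar f=E[f(\xi_T)\,|\,\F_{t_0}]$. By~\eqref{eq:likelihood}, the posterior at time $t_0$ is proportional to $e^{a\xi_{t_0}-a^2t_0/2}d\pi(a)$. So $\bar f$ is a function of $\xi_{t_0}$ that does not depend on $u$. Put
\[
 \Theta=\|\bar f\|_2+\sqrt T\,\|\sin X\,f'(\xi_T)\|_2,\qquad w^2=E\int_0^Tu^2\,dt.
\]
By the Cauchy--Schwarz inequality, our average cost is at least
\[
 \epsilon EF(\xi)-\epsilon\Theta w+(1-C\epsilon)w^2\ge\epsilon EF(\xi)-\frac{\epsilon^2\Theta^2}{4(1-C\epsilon)}.
\]
Comparing with~\eqref{eq:oppexp} and letting $\epsilon\to0$, we find that
\[
 \int\Var^aF\,d\pi(a)\le\lambda\Theta^2.
\]

Now let $t_0\to0$. The posterior converges to $\pi$, so $\bar f\to0$ boundedly. For each $a$, the pair $(X,\xi_T)$ converges in law to $(X_0,\xi_T)$, with $X_0$ standard normal and independent of $\xi_T$. In particular, $\E^aF\to0$. With $c=E\sin^2X_0$, the left side thus tends to $c\,Ef(\xi_T)^2$, and $\Theta^2$ tends to $cT\,Ef'(\xi_T)^2$. This proves~\eqref{eq:poincare}. For the last assertion, take $f(x)=n\tanh(x/n)$ and let $n\to\infty$.
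\end{proof}

Taking $\pi=N(0,\sigma^2)$ completes the proof of Theorem~\ref{thm:bayes}.

\section{Results for agnostic control}

We take the three notions of regret in turn, and then show that the drift cannot be left unrestricted.

\subsection{Additive regret}
\label{sec:AR}

The following examples force us to choose a route before we have any information. (For commitment before learning in a different setting, see~\cite{Saligrama}.) Let $d=1$, fix $t_0\in(0,T)$, and divide the line into $N$ intervals that are equally likely for $q(t_0)$ under $P$. Let $\ell\in\{1,\dots,N\}$ label the interval containing $q(t_0)$. For $1\le j\le N$, define $S_j\in\cS_M$ by
\begin{equation}\label{eq:Sj}
 (b,G)=\begin{cases}(0,1)&\text{if }t\le t_0,\\(-M,\gamma)&\text{if }t>t_0\text{ and }\ell=j,\\(M,1)&\text{if }t>t_0\text{ and }\ell\ne j.\end{cases}
\end{equation}
A strategy with finite cost for all these systems gives $\ell$ the same law under each of them. Put
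\[
 X=\frac{q(T)-q(t_0)}{\sqrt{T-t_0}},\qquad m=M\sqrt{T-t_0}.
\]
With no control, and given $\F_{t_0}$, the variable $X$ is normal with variance one. Its mean is $-m$ if $\ell=j$, and $m$ otherwise. We write $\varphi(x)$ for the probability that a standard normal variable exceeds $x$.

To prove Proposition~\ref{prop:no}(a), take $N=2$, $\gamma=1$, and $V=C\,\mathbf 1\{X<x\}$. The optimal cost to go at time $t_0$ has one value $c_-$ when $\ell=j$, and another value $c_+$ when $\ell\ne j$. By Lemma~\ref{lem:known}, our cost averaged over $j=1,2$ is at least $(c_-+c_+)/2$, while
\[
 J_1^*(S_j)=-2\log\big(\tfrac12e^{-c_+/2}+\tfrac12e^{-c_-/2}\big)\le c_++2\log2.
\]
As $C\to\infty$, we have $c_\pm\to-2\log\varphi(x\mp m)$. Comparing normal densities gives $\varphi(x+m)\le e^{-2mx}\varphi(x-m)$. Hence $\sup_V\AR\ge2mx-2\log2$ for every $x>0$, as required.

\subsection{Multiplicative regret}
\label{sec:MR}

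The opponent's cost may be extremely small, for instance if $V$ penalizes a rare accident. We then cannot afford to spend fuel as a precaution. So we wait until the cost to go is substantial for \emph{every} possible drift, and only then apply the control.

Let $Y$ and $z$ be given by~\eqref{eq:value} and~\eqref{eq:dvalue} with $b=0$ and $\lambda=1$. Thus $Y$ is the cost to go for the nominal system, $z$ is its optimal control, and
\[
 dY=-2z\cdot dq+|z|^2\,dt.
\]
For a threshold $h>0$, our strategy is
\begin{equation}\label{eq:uMR}
 \tau=\inf\{t:Y_t\ge h\}\wedge T,\qquad u=\frac2\gamma\,z\,\mathbf 1\{t>\tau\}.
\end{equation}

\begin{proposition}\label{prop:MR}
Let $p,p'>1$ be conjugate exponents, let $0\le\delta\le\frac12$ satisfy $p'-p\delta\ge1$, and let $r>0$. Take $h=p'r+pK$. Then for every system with $\int_0^T|b|^2dt\le K+\delta V$, the strategy~\eqref{eq:uMR} satisfies
\begin{equation}\label{eq:MRbound}
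 J_1(u;S)\le\frac{h+K}{\gamma^2(1-e^{-r/2})}\,J_1^*(S).
\end{equation}
\end{proposition}

\begin{proof}
Let $Y^b$ be given by~\eqref{eq:value} for the true drift $b$ and $\lambda=1$. By Lemma~\ref{lem:known}, $Y_0^b\le J_1^*(S)$.

We first compare $Y$ with $Y^b$, using H\"older's inequality as in~\cite{ACD}. With all integrals taken over $[t,T]$,
\[
 e^{\int b\cdot dq-\frac12\int|b|^2-\frac12V}
 =\Big(e^{p\int b\cdot dq-\frac{p^2}2\int|b|^2}\Big)^{1/p}\Big(e^{\frac p2\int|b|^2-\frac{p'}2V}\Big)^{1/p'}.
\]
The conditional expectation of the left side, under $P$ and given $\F_t$, is $e^{-Y_t^b/2}$. The first bracket has conditional expectation at most one, and the second bracket is at most $e^{(pK-V)/2}$. Therefore
\begin{equation}\label{eq:compare}
 Y_t\le p'Y_t^b+pK.
\end{equation}
We also have
\begin{equation}\label{eq:spent}
 \int_0^t|b|^2\,ds\le K+\delta Y_t.
\end{equation}
This is clear if $\delta=0$. Otherwise, $\delta^{-1}(\int_0^t|b|^2ds-K)$ is an $\F_t$-measurable lower bound for $V$, and hence for $Y_t$. By continuity, both inequalities hold for all $t$ simultaneously.

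Next we estimate the cost after time $\tau$. Let $\tau_n=\inf\{t\ge\tau:\int_\tau^t|z|^2ds\ge n\}\wedge T$, and let $u_n=u\,\mathbf 1\{t\le\tau_n\}$. The measure $P^{b+Gu_n}$ exists, by Novikov's criterion under $P^b$, and it agrees with $P^b$ on $\F_\tau$. Under this measure, the drift of $Y$ on $(\tau,\tau_n]$ is
\[
 |z|^2-2z\cdot b-\frac4\gamma\,z\cdot Gz\le|b|^2-2|z|^2.
\]
Integrating, and using~\eqref{eq:spent} with $\delta\le\frac12$, we get
\[
 \frac12Y_{\tau_n}+2\int_\tau^{\tau_n}|z|^2\,dt\le Y_\tau+K-2\int_\tau^{\tau_n}z\cdot dW.
\]
So the conditional expectation of $Y_{\tau_n}+\int_0^T|u_n|^2dt$ given $\F_\tau$ is at most $2\gamma^{-2}(Y_\tau+K)$. On the event $\{Y_\tau<h\}$ we have $\tau=T$, and this quantity is simply $V$. Lemma~\ref{lem:limit}, with $V_n=Y_{\tau_n}$, now gives
\begin{equation}\label{eq:split}
 J_1(u;S)\le\E^b\Big[V\,\mathbf 1\{Y_\tau<h\}+2\gamma^{-2}(Y_\tau+K)\,\mathbf 1\{Y_\tau\ge h\}\Big].
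\end{equation}

Put $C=2\gamma^{-2}(h+K)$. Suppose first that $Y_0\ge h$. Then $\tau=0$, and $Y_0^b\ge r$ by~\eqref{eq:compare}. Thus
\[
 J_1(u;S)\le2\gamma^{-2}(p'Y_0^b+pK+K)\le CY_0^b/r.
\]
This implies~\eqref{eq:MRbound}, because $r\ge2(1-e^{-r/2})$.

Suppose instead that $Y_0<h$. We claim that the integrand in~\eqref{eq:split} is at most
\[
 C\,\frac{1-e^{-Y_\tau^b/2}}{1-e^{-r/2}}.
\]
If the threshold is reached, then $Y_\tau=h$, the integrand equals $C$, and $Y_\tau^b\ge r$ by~\eqref{eq:compare}. If it is not reached, then $Y^b_\tau=V<h$. Concavity gives $V\le h(1-e^{-V/2})/(1-e^{-h/2})$, and $r\le h\le C$. The claim follows in both cases. Finally, $e^{-Y^b/2}$ is a bounded martingale under $P^b$, so
\[
 \E^b\big[1-e^{-Y_\tau^b/2}\big]=1-e^{-Y_0^b/2}\le Y_0^b/2.
\]
This proves~\eqref{eq:MRbound}.
\end{proof}

To obtain Theorem~\ref{thm:MR}(a), apply the proposition to the cost $V'=\max\{1,2L^2\}V$, with $\delta=\frac12$ and $p=p'=r=2$. The constant in~\eqref{eq:MRbound} is then
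\[
 \frac{3K+4}{\gamma^2(1-e^{-1})}\le\frac{5K+7}{\gamma^2}.
\]
Passing from $V$ to $V'$ does not decrease our cost, and it multiplies the opponent's cost by at most $\max\{1,2L^2\}$.

For the upper bound in Theorem~\ref{thm:MR}(b), take $\delta=0$, $r=\log K$, and $p=1+\sqrt{r/K}$. Then $h=(\sqrt K+\sqrt r)^2$, and the constant in~\eqref{eq:MRbound} is $\gamma^{-2}(2K+O(\sqrt{K\log K}))$.

For the lower bound, we return to the systems~\eqref{eq:Sj}. Let $0\le s\le2m$, and take
\[
 V=C\,\mathbf 1\{X<m-s\},\qquad C=\gamma^{-2}\big((2m-s)^2+2\log2\big).
\]
Given a strategy with finite costs, choose $j$ so that $\ell=j$ has probability at least $1/N$. On that event, under $S_j$, we have $|u|^2=\gamma^{-2}|Gu|^2$ after time $t_0$. By~\eqref{eq:gibbs} with $\lambda=\gamma^{-2}$, our cost to go is at least
\[
 -2\gamma^{-2}\log\big(\varphi(2m-s)+e^{-\gamma^2C/2}\big)\ge\gamma^{-2}(2m-s)^2,
\]
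since $\varphi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. Hence
\begin{equation}\label{eq:ourlower}
 J_1(u;S_j)\ge\frac{(2m-s)^2}{\gamma^2N}.
\end{equation}

The opponent can simply avoid the label $j$. Let $V_j\ge V$ equal $C$ when $\ell=j$, and equal $V$ otherwise. Consider the optimal control of Lemma~\ref{lem:known} for the cost $V_j$, the drift of $S_j$, and $G=1$. It vanishes after time $t_0$ when $\ell=j$, so it has the same effect in the system $S_j$. Therefore
\begin{equation}\label{eq:oppupper}
 J_1^*(S_j)\le-2\log\big[(1-1/N)(1-\varphi(s))\big].
\end{equation}
For large $K$, choose $t_0=T/K$, $N=\lceil\sqrt K\rceil$, and $s=2\sqrt{\log N}$. Then $m=\sqrt{K-1}$, and the right side of~\eqref{eq:oppupper} is $2/N+O(N^{-2})$. Dividing~\eqref{eq:ourlower} by it gives $\gamma^{-2}(2K-O(\sqrt{K\log K}))$. This completes the proof of Theorem~\ref{thm:MR}.

\subsection{Fuel tax regret}
\label{sec:FT}

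Waiting is no longer enough. However high the tax, the opponent does at least as well as a controller that does nothing, and in general strictly better. So our control must pay for itself under every possible system. We will use feedback from a modified nominal problem, with a gain that increases over time.

\paragraph{The strategy.}
Fix $\lambda>\lambda_*$, and write $\mu=1/\lambda$. Then $\mu<\gamma^2$ and $\kl(\gamma^2,\mu)>K$. For $0\le y<\lambda$, let
\[
 \Psi(y)=\gamma^2\log\big(1+(1-\mu)y\big)+(1-\gamma^2)\log(1-\mu y),
\]
so that
\[
 \Psi'(y)=\frac{\gamma^2-\mu-\mu(1-\mu)y}{(1+(1-\mu)y)(1-\mu y)}.
\]
Put $y_*=(\gamma^2-\mu)/(\mu(1-\mu))\le\lambda$. As $y$ increases from $0$ to $y_*$, the function $\Psi$ increases from $0$ to $\kl(\gamma^2,\mu)$. Choose $\epsilon>0$ with $K+\epsilon<\kl(\gamma^2,\mu)$, and define a smooth function $y:[0,T]\to(0,y_*)$ by
\[
 \Psi(y(t))=\epsilon+M^2(T-t).
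\]
We then define four functions of time:
\begin{equation}\label{eq:coeffs}
 g=\frac\gamma{1+(1-\mu)y},\qquad A=\frac{\Psi'(y)}3,\qquad
 B=\mu+\frac{y(g^2-2g\mu\gamma+\mu^2)}{1-\mu y},\qquad\beta=A+B.
\end{equation}
Note that $A>0$ and $\beta>B\ge\mu$. Moreover,
\[
 2g\gamma-g^2-B=\frac{2g\gamma-g^2(1+(1-\mu)y)-\mu}{1-\mu y}=\frac{g\gamma-\mu}{1-\mu y}=\Psi'(y).
\]
Consequently,
\begin{equation}\label{eq:relations}
 2g\gamma-g^2-\beta=2A,\qquad\dot y=-\frac{M^2}{3A}.
\end{equation}

Our strategy is
\begin{equation}\label{eq:uFT}
 u=g(t)z,\qquad\text{where}\qquad dY=-2z\cdot dq+\beta(t)|z|^2\,dt,\quad Y_T=V.
\end{equation}
This backward equation does not involve the unknown system. In the familiar case $V=\int_0^Tv(q)\,dt$, it corresponds to the Bellman equation
\[
 0=\partial_t\mathcal J+\tfrac12\Delta\mathcal J+v-\tfrac14\beta(t)|\nabla\mathcal J|^2,\qquad\mathcal J|_{t=T}=0,
\]
with $u=-\frac12g(t)\nabla\mathcal J$. If $\gamma=1$, the gain is simply $g(t)=e^{-\epsilon-M^2(T-t)}$.

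We use three standard facts. The first two concern equations $dY=Z\cdot dq+f(t,Z)\,dt$, where $f$ is progressively measurable and continuous in $Z$, with $|f|\le C(1+|Z|^2)$.
\begin{enumerate}
\item[(i)] For a bounded terminal value, there is an adapted solution with $Y$ bounded and $\E\int_0^T|Z|^2dt<\infty$~\cite{Kobylanski}.
\item[(ii)] If $(Y^n,Z^n)$ are such solutions for a fixed $f$, and the $Y^n$ are uniformly bounded and increasing in $n$, then $Z^n$ converges in $L^2(dt\times P)$, and the limit $(Y,Z)$ is a solution~\cite{Kobylanski,BH}.
\item[(iii)] If $\E[\int_\tau^T|\alpha|^2dt\,|\,\F_\tau]$ is bounded by a constant, uniformly over stopping times $\tau$, then $P^\alpha$ exists~\cite{Kazamaki}.
\end{enumerate}

\paragraph{Its performance for bounded costs.}
Assume for now that $V$ is bounded. By (i), equation~\eqref{eq:uFT} has a solution with $Y$ bounded. Since $\beta\ge\mu$, we have
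\[
 \E\Big[\int_\tau^T|z|^2dt\,\Big|\,\F_\tau\Big]\le2\lambda\|Y\|_\infty.
\]
So by (iii), $P^{b+Gu}$ exists for every $S=(b,G)\in\cS_M$.

Fix such a system. By (i), there is also a solution of
\[
 dY^*=-2\zeta\cdot(dq-b\,dt)+\mu|G^\top\zeta|^2\,dt,\qquad Y_T^*=V,
\]
with $Y^*$ bounded. If the opponent uses a strategy $w$ of finite cost, then $Y_t^*+\lambda\int_0^t|w|^2ds$ has drift $\lambda|w-\mu G^\top\zeta|^2\ge0$ and is dominated by an integrable random variable. It follows that
\begin{equation}\label{eq:Ystar}
 Y_0^*\le J_\lambda^*(S).
\end{equation}

The main step is to compare $Y$ and $Y^*$ along our own trajectory. Set
\begin{equation}\label{eq:X}
 s_t=\exp\Big(\frac{Y_t-Y_t^*}{2y(t)}\Big),\qquad X_t=Y_t+2y(t)(1-s_t)+\int_0^t|u|^2\,dt'.
\end{equation}
Since $s_T=1$, the terminal value $X_T$ is our total cost. Since $1-e^x\le-x$, we have $X_0\le Y_0^*$. We will show that $X$ is a supermartingale under $P^{b+Gu}$.

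Under this measure, the drifts of $Y$ and $Y^*$ are
\[
 a=\beta|z|^2-2z\cdot b-2g\,z\cdot Gz,\qquad a^*=\mu|G^\top\zeta|^2-2g\,\zeta\cdot Gz,
\]
and $Y-Y^*$ has quadratic variation $4|\zeta-z|^2dt$. Write $H(s)=s\log s-s+1$. By It\^o's formula, the drift of $X$ is
\begin{equation}\label{eq:driftX}
 \mathcal D=(1-s)a+s\Big(a^*-\frac{|\zeta-z|^2}y\Big)+g^2|z|^2+2\dot y\,H(s).
\end{equation}
We know nothing about $\zeta$, but the It\^o term allows us to eliminate it. Put $e=\zeta-z$. Using~\eqref{eq:G} and $\mu y<1$, and maximizing over $e$, we find
\begin{align*}
 a^*-\frac{|e|^2}y
 &\le-2g\,z\cdot Gz+\mu|z|^2+2e\cdot(\mu z-gGz)-\frac{1-\mu y}y|e|^2\\
 &\le-2g\,z\cdot Gz+\mu|z|^2+\frac y{1-\mu y}\,|\mu z-gGz|^2\\
 &\le-2g\,z\cdot Gz+B|z|^2.
\end{align*}
We substitute this into~\eqref{eq:driftX}, use~\eqref{eq:G} and~\eqref{eq:relations}, and then maximize over $|z|$:
\begin{align*}
 \mathcal D&\le(\beta-2g\gamma+g^2)|z|^2-s(\beta-B)|z|^2+2M|1-s|\,|z|+2\dot y\,H(s)\\
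 &=-(2+s)A|z|^2+2M|1-s|\,|z|-\frac{2M^2}{3A}H(s)\\
 &\le\frac{M^2}A\Big(\frac{(1-s)^2}{2+s}-\frac23H(s)\Big).
\end{align*}
The last expression is nonpositive, by the elementary inequality used in the classical proof of Pinsker's inequality. Indeed, the function $(2s+4)H(s)-3(s-1)^2$ and its first derivative vanish at $s=1$, and its second derivative is $4H(s)/s\ge0$.

Thus $X$ is a local supermartingale. It is bounded below, because $Y$ and $Y^*$ are bounded and $y$ stays away from zero. Hence it is a supermartingale, and by~\eqref{eq:Ystar},
\begin{equation}\label{eq:FTdone}
 J_1(u;S)=\E^{b+Gu}X_T\le X_0\le Y_0^*\le J^*_\lambda(S).
\end{equation}

\paragraph{General costs.}
For arbitrary $V$, let $(Y^n,z^n)$ solve~\eqref{eq:uFT} with terminal value $V\wedge n$, starting with $Y^0=0$ and $z^0=0$. Put $\alpha_n=\frac12\beta(z^{n+1}+z^n)$. By (iii), $P^{\alpha_n}$ exists. Under it, $Y^{n+1}-Y^n$ is a bounded martingale with nonnegative terminal value. So $Y^n$ increases with $n$. Also, since $\beta\ge\mu$, It\^o's formula shows that $e^{-\mu Y^n/2}$ is a supermartingale under $P$. Therefore
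\[
 0\le Y_t^n\le\bar Y_t:=-2\lambda\log\E\big[e^{-V/2\lambda}\,\big|\,\F_t\big].
\]
For $j>\bar Y_0$, stop all the solutions at $\inf\{t:\bar Y_t\ge j\}\wedge T$, and apply (ii). Since $\bar Y$ is finite and continuous on $[0,T]$, this stopping time equals $T$ for all large $j$, almost surely. We obtain a solution $(Y,z)$ of~\eqref{eq:uFT}, independent of $S$, with $\int_0^T|z^n-z|^2dt\to0$ in probability. Truncating $V$ can only lower the opponent's cost. So~\eqref{eq:FTdone} for $V\wedge n$, together with Lemma~\ref{lem:limit}, gives $J_1(gz;S)\le J_\lambda^*(S)$ for every $S\in\cS_M$.

Since $\lambda>\lambda_*$ was arbitrary, $\FT(V,\cS_M)\le\lambda_*$. The stated bound on $\lambda_*$ follows from $(1-\gamma^2)\log(1-\gamma^2)\ge-\gamma^2$.

\paragraph{Exponential growth is necessary.}
Suppose that a tax $\lambda$ suffices for every bounded $V$ against the two drifts $\pm M$. Then Lemma~\ref{lem:poincare} applies to the uniform prior on these two points, and gives $\lambda\ge1+K$. For this prior, $\xi_T$ has density $e^{-K/2}\cosh(Mx)$ with respect to $N(0,T)$. Hence
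\[
 E\sech^4(M\xi_T)\le E\sech^2(M\xi_T)\le e^{-K/2}.
\]
Taking $f(x)=\tanh(Mx)$ in~\eqref{eq:poincare}, we obtain $1-e^{-K/2}\le\lambda Ke^{-K/2}$. This completes the proof of Theorem~\ref{thm:FT}.

\subsection{Unrestricted drift}

It remains to prove Proposition~\ref{prop:no}(b). Let $V=\max\{q(T),0\}^4$, and suppose that $J_1(u;a)\le CJ_1^*(a)$ for every $a\in\R$. For $a<0$ the opponent may do nothing, so
\[
 J_1^*(a)\le\E\big[Ve^{aq(T)-a^2T/2}\big]\le e^{-a^2T/2}\,\E V.
\]
On the other hand, fix $t<T$ and $n>0$, and let $\xi_t=q(t)-\int_0^tu\,ds$. By~\eqref{eq:likelihood},
\[
 J_1(u;a)\ge e^{-n|a|-a^2t/2}\;\E^u\Big[\mathbf 1\{|\xi_t|\le n\}\int_0^tu^2\,ds\Big].
\]
Letting $a\to-\infty$, we see that the last expectation vanishes. Since $t$ and $n$ are arbitrary, $u=0$. But then for $a>0$ we pay at least $(aT)^4$, while the opponent can cancel the drift and pay $a^2T+\E V$. For large $a$, this is a contradiction. Thus $\MR=\infty$, and hence $\FT=\infty$.

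\section{Conclusions and problems for further study}

Bounded regret over a fixed time interval does not depend on linear dynamics or quadratic state costs. For the dynamics~\eqref{eq:dyn}, a bound on the unknown drift is enough, whatever the cost and the dimension. The multiplicative regret is then at worst linear in $M^2T$, and the fuel tax regret at worst exponential. Both rates occur.

The two agnostic strategies make no attempt to estimate the system. Our lower bounds apply to all strategies, so they limit what learning can achieve for the least favorable costs. It cannot improve the leading term of the multiplicative regret, and it cannot prevent the exponential growth of the fuel tax. With a Gaussian prior, on the other hand, a learning strategy achieves the tax $1+\sigma^2T$, although the drift is unbounded. Lemma~\ref{lem:poincare} accounts for the difference: a prior concentrated on two distant points gives the observations a very large Poincar\'e constant.

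Several questions remain. First, for $\gamma=1$ we have shown only that the exponential growth rate of the worst-case fuel tax, as a function of $M^2T$, lies between $\frac12$ and $1$. Second, Proposition~\ref{prop:no}(b) rules out unrestricted drifts for general costs, while~\cite{FGRW,CEFRW} allow them for quadratic costs. It would be good to know which costs behave like the quadratic ones. Third, our proofs use full observation of the state, and the fact that noise, drift, and control share the same channels. We do not know what replaces our bounds when the sensors are noisy, or when the unknown force acts in a direction that the control reaches only indirectly.

\end{document}
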